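\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{range}

\begin{document}

\title{An Extended Dynamic Programming Principle for Equilibria of Degenerate Forward-Backward Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: Xu and Yang derived an extended dynamic programming principle (DPP) and an extended Hamilton-Jacobi-Bellman (HJB) equation for the control of forward-backward stochastic differential equations. They assume a feedback that is optimal from every initial state and, when the cost depends on $Z$, continuously differentiable closed-loop coefficients. We obtain an extended DPP and viscosity solutions without either assumption. The state coefficients are Lipschitz, the diffusion may be controlled and degenerate, and the backward state may be a vector. We consider any Borel feedback of linear growth whose cost is continuous with polynomial growth and whose backward value function is continuous and Lipschitz in the state. Every equilibrium in this class satisfies the DPP over step controls, and the DPP holds if and only if the feedback is an equilibrium in an averaged sense. If the closed-loop diffusion coefficient is locally H\"older and no control creates new directions of noise, then the usual equilibrium property, the DPP over all adapted controls and the extended HJB equation in the viscosity sense are equivalent. Two examples show that these equivalences fail in general. The existence of equilibria is not addressed.

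\section{Introduction}

We study the cost functional
\begin{equation}\label{cost}
J(t,x;u(\cdot))=\E\Big[\int_t^T f(r,X_r,Y_r,Z_r,u_r)\,\dd r+G(X_T)\Big],
\end{equation}
in which the state consists of the solutions of a forward and a backward stochastic differential equation (SDE and BSDE):
\begin{align}
\dd X_r&=\mu(r,X_r,u_r)\,\dd r+\sigma(r,X_r,u_r)\,\dd B_r, & X_t&=x,\label{sde}\\
\dd Y_r&=-h(r,X_r,Y_r,Z_r,u_r)\,\dd r+Z_r\,\dd B_r, & Y_T&=\Phi(X_T).\label{bsde}
\end{align}
Peng \cite{P93} introduced this problem with an additional cost $\gamma(Y_t)$. For smooth $\gamma$, It\^o's formula absorbs that term into $f$ and $G$, at the price of a running cost quadratic in $Z$. The mean-variance problem \cite{BC10} is the best known example.

Xu and Yang \cite{XY} suppose that one feedback $u^*$ is optimal for all initial pairs $(t,x)$. Writing $v$ for its cost and $g$ for the initial value of its backward state, they establish an extended DPP and the system
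\begin{equation}\label{ehjb}
\begin{cases}
\inf_{u\in U}\{\D^u v+f(t,x,g,\partial_xg\,\sigma(t,x,u),u)\}=0, & v(T,\cdot)=G,\\
\D^{u^*}g+h(t,x,g,\partial_xg\,\sigma(t,x,u^*),u^*)=0, & g(T,\cdot)=\Phi,
\end{cases}
\end{equation}
where $\D^u=\partial_t+\mu\cdot\partial_x+\frac12\tr(\sigma\sigma^\top\partial_{xx})$. To define viscosity solutions when $f$ depends on $z$, they further assume that $\Phi$ and the closed-loop coefficients are continuously differentiable in $x$, so that $g\in C^{0,1}$.

The first hypothesis is a serious restriction. Wang, Yong and Zhou \cite{WYZ} show that problem \eqref{cost}--\eqref{bsde} is in general time-inconsistent even without $\gamma$, and then no such $u^*$ exists. One looks instead for an equilibrium feedback in the sense of Bj\"ork, Khapko and Murgoci \cite{BKM}. The second hypothesis also matters. Under a degenerate feedback, kinks of $g$ persist, and a deviating player may switch on a noise that runs across them. The law of the state may be singular, so Rademacher's theorem does not give a meaning to $\partial_xg\,\sigma$ along its paths.

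We work with a Borel feedback $\alpha$ of linear growth. We require only that its continuation values $(v,g)$ be continuous, with $v$ of polynomial growth and $g$ Lipschitz in $x$. Our extended DPP reads
\begin{equation}\label{introdpp}
v(t,x)=\min_{u(\cdot)}\E\Big[\int_t^s f\big(r,X_r,g(r,X_r),\widehat Z_r,u_r\big)\,\dd r+v(s,X_s)\Big],\qquad t\le s\le T,
\end{equation}
where $\widehat Z_r$ is the derivative of $g(r,\cdot)$ at $X_r$ along the columns of $\sigma(r,X_r,u_r)$. The minimum is over step controls and $\alpha$ itself, and we prove that $\widehat Z$ exists for all of them. Under Assumptions \ref{A1} and \ref{A2} below, which contain no ellipticity, the results are as follows.

(\textbf{i}) Every equilibrium satisfies \eqref{introdpp}. Moreover, \eqref{introdpp} holds if and only if the players along the path of any constant deviation gain nothing on average (Theorem \ref{T1}). We call this an equilibrium in the mean.

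(\textbf{ii}) Suppose that the closed-loop diffusion coefficient is locally H\"older and that its range contains the range of $\sigma(t,x,u)$ for all $u$. Then the equilibrium property, the DPP over all adapted controls and the viscosity inequality for $v$ are equivalent (Theorem \ref{T2}). This covers every uncontrolled, locally H\"older $\sigma$, however degenerate, with a discontinuous feedback in the drift. The same equivalence holds when $g\in C^{0,1}$.

(\textbf{iii}) For every equilibrium, $(v,g)$ is a viscosity solution of \eqref{ehjb} with $\alpha$ in place of $u^*$, in a sense that needs no differentiability of $g$. For a given continuous feedback with Lipschitz closed-loop drift and diffusion, the latter locally H\"older in time, the solution is unique (Theorems \ref{T3} and \ref{T4}).

(\textbf{iv}) In general the DPP is strictly weaker than the pointwise equilibrium property and strictly stronger than the viscosity inequality (Section \ref{sec:ex}).

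Among earlier results, \cite{BKM} and \cite{WYZ} prove verification theorems for smooth solutions, and \cite{L19,HJ21} give necessary conditions under smoothness assumptions. Classical well-posedness of equilibrium HJB equations under ellipticity is studied in \cite{WYZ,LP23,LMWa}. The idea of characterizing equilibria by a DPP with frozen continuation values is due to Hern\'andez and Possama\"{\i} \cite{HP23}, who use an equilibrium notion that is uniform in the deviation. Possama\"{\i} and Rodriguez Polo \cite{PR26} develop it for state-dependent preferences and uncontrolled volatility. Closest to our setting is the work of L\"u, Ma and Wang \cite{LMWb}. They allow controlled degenerate diffusion and characterize continuous equilibria by viscosity tests, for non-exponential discounting. The correction term in their Bellman equation is a continuous function of $(t,x)$. Ours is a nonlinear function of a derivative of $g$ in a direction chosen by the deviating player, and this is the difficulty that we address. Unlike \cite{LMWb}, we do not construct equilibria.

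Section \ref{sec:frame} proves the DPP and the verification theorem, and Section \ref{sec:visc} treats viscosity solutions. Section \ref{sec:conn} relates the results to \cite{P93} and \cite{XY}. Examples are given in Section \ref{sec:ex}, and Section \ref{sec:concl} concludes.

\section{A Non-smooth and Degenerate Framework}\label{sec:frame}

Let $B$ be an $m$-dimensional Brownian motion, $(\mathcal F_r)_{r\ge t}$ the augmented filtration of its increments after the initial time $t$, and $\E_r=\E[\,\cdot\mid\mathcal F_r]$. The processes $X,Y,Z$ take values in $\R^d,\R^n,\R^{n\times m}$, and $U\subset\R^k$ is nonempty and closed. We write $\|\cdot\|_p$ for the norm of $L^p(P)$.

The set $\Uc[t,s]$ consists of the progressively measurable $U$-valued processes with $\E\int_t^s|u_r|^p\dd r<\infty$ for all $p$. Its subset $\Sc[t,s]$ consists of the \emph{step controls}: those that are constant in time on each interval of a deterministic finite partition and take finitely many values.

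\begin{assumption}\label{A1}
The functions $\mu,\sigma,h$ are continuous and are Lipschitz in $(x,y,z)$ uniformly in $(t,u)$. The function $\Phi$ is Lipschitz, and
$|\mu(t,0,u)|+|\sigma(t,0,u)|+|h(t,0,0,0,u)|\le L(1+|u|)$.
\end{assumption}

\begin{assumption}\label{A2}
The functions $f,G$ are continuous and, for some $q\geq 0$,
\[
|f(t,x,y,z,u)|\le L(1+|x|+|y|+|u|)^q(1+|z|^2),\qquad |G(x)|\le L(1+|x|)^q .
\]
\end{assumption}

Both assumptions are in force throughout. We use the standard moment estimates, stability estimates and Markov property of Lipschitz SDEs and BSDEs \cite{K80,EPQ} without further comment.

A \emph{feedback} is a Borel map $\alpha:[0,T]\times\R^d\to U$ with $|\alpha(t,x)|\le C(1+|x|)$. We write $\sigma^\alpha(t,x)=\sigma(t,x,\alpha(t,x))$, and similarly $\mu^\alpha,h^\alpha$. A \emph{regular pair} is a continuous map $(v,g):[0,T]\times\R^d\to\R\times\R^n$ with terminal value $(G,\Phi)$, such that $v$ has polynomial growth and $g$ is Lipschitz in $x$ uniformly in $t$.

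\begin{definition}\label{Dcont}
A regular pair $(v,g)$ is a pair of \emph{continuation values} of $\alpha$ if, for each $(t,x)$, equation \eqref{sde} with $u_r=\alpha(r,X_r)$ has a weak solution with the following properties. The process $Y_r=g(r,X_r)$ satisfies \eqref{bsde} for some square-integrable progressively measurable $Z$, and
\[
v(r,X_r)+\int_t^rf(\rho,X_\rho,Y_\rho,Z_\rho,u_\rho)\,\dd\rho
\]
is a martingale.
\end{definition}

Thus $v(t,x)$ is the cost of $\alpha$. The closed-loop equation need not have a unique solution. Continuation values exist, for instance, whenever $\alpha$ is continuous and $\mu^\alpha,\sigma^\alpha,h^\alpha$ are uniformly Lipschitz in $x$. In the rest of this section we fix a feedback $\alpha$ with continuation values $(v,g)$.

For a constant $u\in U$, let $X=X^{t,x,u}$ solve \eqref{sde}. Let $(Y^s,Z^s)$ solve the equation in \eqref{bsde} on $[t,s]$ with terminal value $g(s,X_s)$. Put
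\begin{align*}
I_\eps(t,x,u)&=\frac1\eps\,\E\int_t^{t+\eps}f(r,X_r,Y_r^{t+\eps},Z_r^{t+\eps},u)\,\dd r,\\
\Delta_\eps(t,x,u)&=I_\eps(t,x,u)+\frac{\E\, v(t+\eps,X_{t+\eps})-v(t,x)}{\eps}.
\end{align*}
Then $\eps\Delta_\eps$ is the additional cost of using $u$ on $[t,t+\eps)$ and $\alpha$ afterwards. We write $a^-=\max(-a,0)$.

\begin{definition}\label{Deq}
The feedback $\alpha$ is an \emph{equilibrium} if $\liminf_{\eps\downarrow0}\Delta_\eps(t,x,u)\ge0$ for all $t<T$, $x\in\R^d$ and $u\in U$. It is an \emph{equilibrium in the mean} if, for all such $(t,x,u)$,
\[
\lim_{\eps\downarrow0}\E\int_t^{T-\eps}\Delta_\eps(r,X_r^{t,x,u},u)^-\,\dd r=0 .
\]
\end{definition}

The first notion is that of \cite{BKM} with constant deviations, as in \cite[Definition 3]{XY}. A feedback that is optimal from every initial pair has $\Delta_\eps\ge0$, so it is an equilibrium.

\subsection{Derivatives along the noise}

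Let $w:[0,T]\times\R^d\to\R^n$ be continuous and uniformly Lipschitz in $x$. Following Clarke \cite{C83}, set
\[
\partial w(t,x)=\bigcap_{\rho>0}\overline{\rm conv}\big\{\partial_xw(t',x'):\ |t'-t|+|x'-x|<\rho,\ \partial_xw(t',x')\text{ exists}\big\}.
\]
These sets are nonempty, compact, convex and uniformly bounded, and $\partial w$ has a closed graph. Let $w^\eta$ be the mollification of $w$ in $x$ at radius $\eta$. Its gradient is an average of gradients of $w$, so
\begin{equation}\label{moll}
\dist\big(\partial_xw^\eta(t',x'),\partial w(t,x)\big)\to0\qquad\text{as }(t',x',\eta)\to(t,x,0).
\end{equation}
Let $N$ be a standard Gaussian vector in $\R^m$, and let $\Sigma\in\R^{d\times m}$. Gaussian integration by parts gives
\[
\delta^{-1}\E\big[(w(t,x+\delta\Sigma N)-w(t,x))N^\top\big]=\E[\partial_xw^{\delta^2}(t,x+\delta\Sigma N)]\,\Sigma+O(\delta).
\]
By \eqref{moll},
\begin{equation}\label{gauss}
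\dist\Big(\delta^{-1}\E\big[(w(t,x+\delta\Sigma N)-w(t,x))N^\top\big],\ \partial w(t,x)\Sigma\Big)\to0\qquad\text{as }\delta\downarrow0 .
\end{equation}

Define
\[
f^{\max}(t,x,u)=\max_{P\in\partial g(t,x)}f\big(t,x,g(t,x),P\sigma(t,x,u),u\big),
\]
and define $f^{\min}$ with the minimum. These functions have polynomial growth and are respectively upper and lower semicontinuous.

If $e\mapsto g(t,x+\sigma(t,x,u)e)$ is differentiable at $0\in\R^m$, we denote its derivative by $\nabla^\sigma g(t,x,u)$ and put
\[
F(t,x,u)=f\big(t,x,g(t,x),\nabla^\sigma g(t,x,u),u\big).
\]
At all other points we put $F=f^{\max}$. Then $F$ is Borel, and $f^{\min}\le F\le f^{\max}$ by \eqref{gauss}.

The first lemma applies to the closed-loop state. Related representations of $Z$ appear in \cite{MZ02,Z05,FT05}.

\begin{lemma}\label{L1}
Let $w$ be as above. Suppose that $\dd X_r=b_r\dd r+\sigma_r\dd B_r$ and $\dd w(r,X_r)=c_r\dd r+Z_r\dd B_r$ on $[t,T]$, in any filtration in which $B$ is a Brownian motion, with $b,\sigma,c,Z\in L^2(\dd r\times\dd P)$. Then, for every $e\in\R^m$,
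\[
\frac{w(r,X_r+\delta\sigma_re)-w(r,X_r)}{\delta}\to Z_re\qquad\text{in }L^1(\dd r\times \dd P)\text{ as }\delta\downarrow0 .
\]
Moreover, $Z_r\in\partial w(r,X_r)\sigma_r$ almost everywhere.
\end{lemma}

\begin{proof}
Let $\eps=\delta^2$ and $N_r=(B_{r+\eps}-B_r)/\delta$ for $r\le T-\eps$. By It\^o's isometry and the continuity of translations in $L^2$, both
\[
X_{r+\eps}-X_r-\delta\sigma_rN_r\quad\text{and}\quad w(r+\eps,X_{r+\eps})-w(r,X_r)-\delta Z_rN_r
\]
are $o(\delta)$ in $L^2(\dd r\times\dd P)$. Hence the $\mathcal F_r$-measurable random function
\[
\varphi_r(\xi)=\delta^{-1}\big[w(r+\eps,X_r+\delta\sigma_r\xi)-w(r,X_r)\big]-Z_r\xi
\]
satisfies $\varphi_r(N_r)\to0$ in $L^2(\dd r\times\dd P)$. The vector $N_r$ is standard Gaussian and independent of $\mathcal F_r$. The Cauchy--Schwarz inequality, applied to the density of a shifted Gaussian, gives
\[
\|\varphi_r(N_r+e)\|_1\le \exp(|e|^2/2)\,\|\varphi_r(N_r)\|_2 .
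\]
Thus $\varphi_r(N_r+e)-\varphi_r(N_r)\to0$ in $L^1(\dd r\times\dd P)$. In this difference, replace $X_r+\delta\sigma_rN_r$, $\sigma_r$ and $Z_r$ by $X_{r+\eps}$, $\sigma_{r+\eps}$ and $Z_{r+\eps}$. The error tends to zero in $L^1$, because $w$ is Lipschitz. This proves the first assertion, since the interval $[t,t+\eps]$ contributes $o(1)$.

Multiply that convergence by $e^\top$ and integrate in $e$ against the Gaussian measure, using dominated convergence. Along an almost everywhere convergent subsequence, \eqref{gauss} gives the second assertion.
\end{proof}

In particular, $|Z_r|\le C(1+|X_r|)$ in Definition \ref{Dcont}. For a constant control, $Y^s_r$ is a continuous function of $(r,X_r)$, Lipschitz in $X_r$ uniformly in $r$ and $s$. Lemma \ref{L1} therefore also gives, with constants depending on $u$,
\begin{equation}\label{bounds}
|Y^s_r|+|Z^s_r|\le C(1+|X_r|),\qquad |I_\eps(t,x,u)|\le C(1+|x|)^{q+2}.
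\end{equation}

Along a deviation, $g(r,X_r)$ need not be a semimartingale, and a different argument is needed. It combines the use of Cameron--Martin shifts by Bouleau and Hirsch \cite{BH91} with the chain rule idea of Ambrosio and Dal Maso \cite{AD90}; see also \cite{AM16}.

\begin{lemma}\label{L2}
Let $u\in U$, $X=X^{t,x,u}$ and $s\in(t,T]$. Then $\nabla^\sigma g(s,X_s,u)$ exists almost surely.
\end{lemma}

\begin{proof}
We drop $u$ from the notation and write $\psi=g(s,\cdot)$ and $\tau_j=(s-t)/j$. Fix $l\ge1$. For $\theta=(\theta_1,\dots,\theta_l)\in\R^{ml}$, let
\[
k^\theta_r=\sum_{j\le l}\theta_j\tau_j^{-1}\mathbf 1_{[s-\tau_j,s]}(r).
\]
Let $X^\theta$ solve \eqref{sde} with $\dd B_r+k_r^\theta\dd r$ in place of $\dd B_r$, and put $\xi(\theta)=X^\theta_s$.

\textbf{Step 1.} For every $p\geq 2$, we have $\|\xi(\theta)-\xi(\theta')\|_p\le C|\theta-\theta'|$ on bounded sets. Take $p>ml$. By Kolmogorov's criterion, $\xi$ has a continuous version. Fatou's lemma, applied to the $L^p_{\rm loc}(\dd\theta)$ norms of difference quotients, shows that $\xi\in W^{1,p}_{\rm loc}$ almost surely. The same then holds for $\psi\circ\xi$. Continuous functions in $W^{1,p}_{\rm loc}(\R^{ml})$ with $p>ml$ are differentiable almost everywhere \cite[Section 6.2]{EG92}. By Fubini's theorem there is a deterministic $\theta^0$ at which both maps are almost surely differentiable.

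By Girsanov's theorem and pathwise uniqueness, the law of $\xi(\theta^0+\cdot)$ on $C(\R^{ml};\R^d)$ under an equivalent probability is the law of $\xi$ under $P$. Differentiability at $0$ is a Borel property of a continuous path. Hence $\xi$ and $\psi\circ\xi$ are almost surely differentiable at $0$.

\textbf{Step 2.} Let $A=(A_1,\dots,A_l)$ be the derivative of $\xi$ at $0$. Since $\psi$ is Lipschitz,
\[
\psi(X_s+A\theta)=\psi(\xi(\theta))+o(|\theta|).
\]
Composing with a linear right inverse of $A$ shows that the restriction of $\psi$ to $X_s+\ran A$ is differentiable at $X_s$. Up to null sets, $A_j$ does not depend on $l$. The subspaces $\ran(A_1,\dots,A_l)$ increase with $l$, so they are eventually equal to a random subspace $V$. Thus, almost surely, $\psi$ is differentiable at $X_s$ along $V$.

\textbf{Step 3.} Let $\theta_j=e$ with $|e|\le1$, and let the other blocks of $\theta$ vanish. Then $X^\theta=X$ up to time $s-\tau_j$. Gronwall's inequality gives $\|X^\theta_r-X_r\|_2\le C|e|$ with $C$ independent of $j$. Inserting this bound in the equation for $X^\theta-X$, we get
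\[
\|X^\theta_s-X_s-\sigma(s,X_s)e\|_2\le|e|\Big(\sup_{s-\tau_j\le r\le s}\|\sigma(r,X_r)-\sigma(s,X_s)\|_2+C|e|+C\sqrt{\tau_j}\Big).
\]
Divide by $|e|$ and let $e\to0$ along each coordinate axis. By Fatou's lemma, $A_j\to\sigma(s,X_s)$ in $L^2$ as $j\to\infty$. A subsequence converges almost surely, and so $\ran\sigma(s,X_s)\subset V$.
\end{proof}

For a control $u(\cdot)$ with state $X$, define $\widehat Z$ by
\begin{equation}\label{Zhat}
\widehat Z_re=\lim_{\delta\downarrow0}\frac{g(r,X_r+\delta\sigma(r,X_r,u_r)e)-g(r,X_r)}{\delta},\qquad e\in\R^m,
\end{equation}
with the limit taken in $\dd r\times\dd P$-measure. For the feedback $\alpha$, run on the probability space of Definition \ref{Dcont}, the limit exists and equals $Z$ by Lemma \ref{L1}. For a step control it exists and equals $\nabla^\sigma g(r,X_r,u_r)$, by Lemma \ref{L2} and the Markov property at the partition points.

\subsection{Dynamic programming principle}

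We first compute the running cost of a short deviation.

\begin{lemma}\label{L3}
Let $t<T$, $u\in U$ and $X=X^{t,x,u}$.

(i) All limit points of $I_\eps(t,x,u)$ as $\eps\downarrow0$ lie in $[f^{\min}(t,x,u),f^{\max}(t,x,u)]$.

(ii) For each $s\in(t,T]$, we have $I_\eps(s-\eps,X_{s-\eps},u)\to F(s,X_s,u)$ in $L^1(P)$.
\end{lemma}

\begin{proof}
(i) Let $s=t+\eps$ and $\Sigma=\sigma(t,x,u)$. With the mollification $g^\eps$, put $\xi=g^\eps(s,x+\Sigma(B_s-B_t))$. Then $\|g(s,X_s)-\xi\|_2=o(\sqrt\eps)$, and
\[
\xi=\E\xi+\int_t^s\bar Z_r\dd B_r,\qquad \bar Z_r=\E_r\big[\partial_xg^\eps(s,x+\Sigma(B_s-B_t))\big]\Sigma .
\]
The integral $\int_t^s(Z^s_r-\bar Z_r)\dd B_r$ is $g(s,X_s)-\xi+\int_t^sh\,\dd r$ minus its mean. By \eqref{bounds}, it follows that $\E\int_t^s|Z^s_r-\bar Z_r|^2\dd r=o(\eps)$. The distance to the convex set $\partial g(t,x)\Sigma$ is a convex function. Jensen's inequality and \eqref{moll} therefore give
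\[
\frac1\eps\,\E\int_t^s\dist\big(Z_r^s,\partial g(t,x)\Sigma\big)^2\dd r\to0 .
\]
Also $(X_r,Y^s_r)\to(x,g(t,x))$ in $L^2$, uniformly in $r\in[t,s]$. The assertion follows from the continuity of $f$ and the uniform integrability provided by \eqref{bounds}.

(ii) Put $\Lambda=\nabla^\sigma g(s,X_s,u)$, $\sigma_r=\sigma(r,X_r,u)$ and $W=B_s-B_{s-\eps}$. Since $r\mapsto\sigma_r$ is continuous in $L^4$,
\[
\|X_{s-\eps}-(X_s-\sigma_sW)\|_2=o(\sqrt\eps).
\]
By Lemma \ref{L2},
\[
|g(s,X_s-\sigma_sW)-g(s,X_s)+\Lambda W|\le\kappa_\eps|W|,
\]
where $\kappa_\eps\to0$ almost surely and $0\le\kappa_\eps\le C|\sigma_s|$. Hence $\kappa_\eps\to0$ in $L^4$. The Brownian filtration is left-continuous, so $\Lambda_\eps:=\E_{s-\eps}\Lambda\to\Lambda$ in $L^4$. H\"older's inequality now gives
\[
g(s,X_s)=g(s,X_{s-\eps})+\Lambda_\eps W+R,\qquad\|R\|_2=o(\sqrt\eps).
\]
Compare this with the BSDE for $(Y^s,Z^s)$ on $[s-\eps,s]$. The integral $\int_{s-\eps}^s(Z^s_r-\Lambda_\eps)\dd B_r$ differs from $R+\int_{s-\eps}^sh\,\dd r$ by an $\mathcal F_{s-\eps}$-measurable variable, to which it is orthogonal. Therefore
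\[
\frac1\eps\,\E\int_{s-\eps}^s|Z^s_r-\Lambda|^2\dd r\to0 .
\]
As $(X_r,Y^s_r)\to(X_s,g(s,X_s))$ for $r\uparrow s$, we obtain from \eqref{bounds} that
\[
\frac1\eps\int_{s-\eps}^sf(r,X_r,Y^s_r,Z^s_r,u)\,\dd r\to F(s,X_s,u)\quad\text{in }L^1(P).
\]
By the Markov property, $I_\eps(s-\eps,X_{s-\eps},u)$ is the conditional expectation of the left side given $\mathcal F_{s-\eps}$. Left-continuity of the filtration completes the proof.
\end{proof}

We say that $\Gamma$ \emph{touches $W$ from above} at $(t,x)\in(0,T)\times\R^d$ if $\Gamma\in C^{1,2}$ and $W-\Gamma$ has a local maximum there, equal to zero. We may take $\Gamma$ with compact support. Let $W$ be continuous with polynomial growth, and let $X$ start from $(t,x)$ under a constant control or a feedback. The probability of leaving a fixed neighbourhood of $x$ within time $\eps$ is $O(\eps^j)$ for every $j$. It\^o's formula thus gives
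\begin{equation}\label{touch}
\E W(t+\eps,X_{t+\eps})-W(t,x)\le\E\int_t^{t+\eps}\D^{u_r}\Gamma(r,X_r)\,\dd r+o(\eps).
\end{equation}

\begin{lemma}\label{L4}
Let $W(t,x)$ be continuous and $\ell(t,x,u)$ upper semicontinuous, both with polynomial growth. Suppose that $\D^u\Gamma(t,x)+\ell(t,x,u)\ge0$ for all $u\in U$ whenever $\Gamma$ touches $W$ from above at $(t,x)$. Then, for all $0\le t\le s\le T$ and $u(\cdot)\in\Uc[t,s]$,
\[
W(t,x)\le\E\Big[\int_t^s\ell(r,X_r,u_r)\,\dd r+W(s,X_s)\Big].
\]
\end{lemma}

\begin{proof}
The function $\ell$ is a decreasing limit of continuous functions with a common polynomial bound, so we may assume that it is continuous.

Let $u$ be constant, and call the right side $Q(t,x)$. By the Feynman--Kac formula, $Q$ is a continuous viscosity solution of $\D^uQ+\ell=0$ with polynomial growth. Take $\chi=e^{-\lambda t}(1+|x|^2)^j$ with $j$, and then $\lambda$, large. Then $\D^u\chi\le0$ and, for each $\delta>0$, we have $W\le Q+\delta\chi$ for large $|x|$. The comparison theorem on bounded cylinders \cite[Theorem 8.2]{CIL} gives $W\le Q+\delta\chi$ everywhere. Let $\delta\downarrow0$.

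Successive conditioning extends the inequality to step controls. A general control is approximated first by bounded controls, and these in measure by uniformly bounded step controls \cite[Section 3.2]{K80}. The states converge in every $L^p$, and the inequality passes to the limit.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\alpha$ be a feedback with continuation values $(v,g)$. Consider the following statements.

(a) $\alpha$ is an equilibrium.

(b) $\alpha$ is an equilibrium in the mean.

(c) For all $0\le t\le s\le T$ and $x\in\R^d$, with $\widehat Z$ given by \eqref{Zhat},
\begin{equation}\label{dpp}
v(t,x)=\min_{u(\cdot)\in\Sc[t,s]\cup\{\alpha\}}\E\Big[\int_t^sf\big(r,X_r,g(r,X_r),\widehat Z_r,u_r\big)\,\dd r+v(s,X_s)\Big].
\end{equation}

(d) Whenever $\Gamma$ touches $v$ from above at $(t,x)$,
\[
\inf_{u\in U}\{\D^u\Gamma(t,x)+f^{\max}(t,x,u)\}\ge0 .
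\]
Then (a) $\Rightarrow$ (b) $\Leftrightarrow$ (c) $\Rightarrow$ (d).
\end{theorem}

\begin{proof}
\textbf{Step 1: reduction of (c).} For $\alpha$ we have $\widehat Z=Z$, so the expectation in \eqref{dpp} equals $v(t,x)$. For a step control the integrand is $F(r,X_r,u_r)$. Given $(t,x,u)$, put
\[
X=X^{t,x,u},\qquad F_r=F(r,X_r,u),\qquad M_r=v(r,X_r)+\int_t^rF_\rho\,\dd\rho .
\]
By successive conditioning, (c) holds if and only if $\E M_s\ge v(t,x)$ for all $(t,x,u)$ and $s\geq t$. By the Markov property, this holds if and only if all the processes $M$ are submartingales.

\textbf{Step 2: (b) $\Leftrightarrow$ (c).} The Markov property gives
\begin{equation}\label{decomp}
\Delta_\eps(r,X_r,u)=\frac1\eps\E_r[M_{r+\eps}-M_r]+R_\eps(r),
\end{equation}
where
\[
R_\eps(r)=\E_r\big[I_\eps(r,X_r,u)-F_{r+\eps}\big]+\frac1\eps\E_r\int_r^{r+\eps}(F_{r+\eps}-F_\rho)\,\dd\rho .
\]
Both terms tend to zero in $L^1([t,T-\eps]\times\Omega)$. For the first, substitute $s=r+\eps$ and use Lemma \ref{L3}(ii), \eqref{bounds} and dominated convergence in $s$. For the second, use the continuity of translations in $L^1$.

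If (c) holds, then \eqref{decomp} gives $\Delta_\eps(r,X_r,u)^-\le|R_\eps(r)|$, and (b) follows. Conversely, $r\mapsto\E M_r$ is continuous. Hence (b) and \eqref{decomp} give, for $s>t$,
\[
\E M_s-v(t,x)=\lim_{\eps\downarrow0}\int_t^{s-\eps}\frac{\E M_{r+\eps}-\E M_r}{\eps}\,\dd r
=\lim_{\eps\downarrow0}\E\int_t^{s-\eps}\Delta_\eps(r,X_r,u)\,\dd r\ge0 .
\]

\textbf{Step 3: each of (a) and (c) implies (d).} Let $\Gamma$ touch $v$ from above at $(t,x)$. Under (a), inequality \eqref{touch} and Lemma \ref{L3}(i) give
\[
0\le\liminf_{\eps\downarrow0}\Delta_\eps(t,x,u)\le\D^u\Gamma(t,x)+f^{\max}(t,x,u).
\]
Under (c), divide $\E M_{t+\eps}-v(t,x)\ge0$ by $\eps$. The same conclusion follows from \eqref{touch}, the inequality $F\le f^{\max}$ and the upper semicontinuity of $f^{\max}$.

\textbf{Step 4: (a) $\Rightarrow$ (b).} By Step 3, Lemma \ref{L4} applies with $W=v$ and $\ell=f^{\max}$. It yields
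\begin{equation}\label{lower}
\Delta_\eps(t,x,u)\ge I_\eps(t,x,u)-\frac1\eps\E\int_t^{t+\eps}f^{\max}(r,X_r,u)\,\dd r\ge-C(1+|x|)^{q+2},
\end{equation}
with $C$ independent of $(t,x,\eps)$. By (a), $\Delta_\eps(\cdot,\cdot,u)^-\to0$ at every point of $[0,T)\times\R^d$. Dominated convergence gives (b).
\end{proof}

\subsection{Verification theorem}

To pass from (d) back to (a), we need the condition
\begin{equation}\tag{S}\label{S}
\partial g(t,x)\,\sigma(t,x,u)\ \text{is a single point for all }t<T,\ x\in\R^d,\ u\in U.
\end{equation}
It holds if $g\in C^{0,1}$. The next lemma, proved by freezing coefficients as in Schauder theory, shows that it often holds for other reasons.

\begin{lemma}\label{L5}
Let $w$ be continuous and uniformly Lipschitz in $x$, and let $\sigma^\alpha$ be locally H\"older on $[0,T)\times\R^d$. Suppose that from each $(t,x)$ some weak closed-loop solution satisfies
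\begin{equation}\label{almost}
|\E w(t+\eps,X_{t+\eps})-w(t,x)|\le C(1+|x|)\eps,\qquad 0<\eps\le T-t .
\end{equation}
Then $\partial w(t,x)\sigma^\alpha(t,x)=\{\zeta(t,x)\}$ for a continuous function $\zeta$ on $[0,T)\times\R^d$.
\end{lemma}

\begin{proof}
We work on a compact neighbourhood of a given point. Let $\beta\in(0,1]$ be a H\"older exponent of $\sigma^\alpha$ there, and write $\Sigma=\sigma^\alpha(t,x)$. Local H\"older continuity and linear growth give, for small $\delta$,
\[
\|X_{t+\delta^2}-x-\Sigma(B_{t+\delta^2}-B_t)\|_2\le C\delta^{1+\beta}.
\]
By \eqref{almost}, we get $w(t,x)=\E w(t+\delta^2,x+\delta\Sigma N)+O(\delta^{1+\beta})$. Apply this at the point $x+\Sigma e$ with $|e|\le\delta$, where $\sigma^\alpha$ differs from $\Sigma$ by $O(\delta^\beta)$. We obtain
\[
w(t,x+\Sigma e)=\E w(t+\delta^2,x+\Sigma e+\delta\Sigma N)+O(\delta^{1+\beta}).
\]
The expectation is a smooth function of $e$ with second derivatives bounded by $C/\delta$. Its derivative at $0$ is
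\[
\zeta_\delta(t,x)=\delta^{-1}\E\big[w(t+\delta^2,x+\delta\Sigma N)N^\top\big],
\]
which is continuous in $(t,x)$. Thus
\begin{equation}\label{taylor}
|w(t,x+\Sigma e)-w(t,x)-\zeta_\delta(t,x)e|\le C(\delta^{1+\beta}+|e|^2/\delta),\qquad|e|\le\delta .
\end{equation}
Use \eqref{taylor} for $\delta$ and for $\delta'\in[\delta/2,\delta]$, with $|e|=(\delta')^{1+\beta/2}$. This gives $|\zeta_\delta-\zeta_{\delta'}|\le C\delta^{\beta/2}$. Summing over dyadic scales, we see that $\zeta_\delta$ converges locally uniformly to a continuous $\zeta$.

Taking $|e|=\delta^{1+\beta/2}$ in \eqref{taylor} now shows that $w(t,x+\Sigma e)=w(t,x)+\zeta(t,x)e+o(|e|)$. Hence $\partial_xw\,\sigma^\alpha=\zeta$ wherever $\partial_xw$ exists. Since $\sigma^\alpha$ and $\zeta$ are continuous and $\partial_xw$ is bounded, the identity extends to all elements of $\partial w$.
\end{proof}

When $U$ is compact, we define $\Delta_\eps(t,x,u(\cdot))$ for $u(\cdot)\in\Uc[t,t+\eps]$ by the same formula as for constant controls.

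\begin{theorem}\label{T2}
Let the hypotheses of Theorem \ref{T1} hold.

(i) If (d) holds, then $\liminf_{\eps\downarrow0}\Delta_\eps\ge f^{\min}-f^{\max}$ at every $(t,x,u)$ with $t<T$. If, in addition, $\sigma^\alpha$ is locally H\"older on $[0,T)\times\R^d$ or \eqref{S} holds, then
\begin{equation}\label{dppall}
v(t,x)=\min_{u(\cdot)\in\Uc[t,s]\cup\{\alpha\}}\E\Big[\int_t^sf^{\max}(r,X_r,u_r)\,\dd r+v(s,X_s)\Big].
\end{equation}

(ii) Under \eqref{S}, statements (a)--(d) are equivalent, and \eqref{dpp} is equivalent to the same identity with $\Uc[t,s]$ in place of $\Sc[t,s]$. If $U$ is compact, they are also equivalent to
\begin{equation}\label{uniform}
\liminf_{\eps\downarrow0}\ \inf_{u(\cdot)\in\Uc[t,t+\eps]}\Delta_\eps(t,x,u(\cdot))\ge0\qquad\text{for all }t<T,\ x\in\R^d.
\end{equation}

(iii) Condition \eqref{S} holds if $\sigma^\alpha$ is locally H\"older on $[0,T)\times\R^d$ and
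\[
\ran\sigma(t,x,u)\subset\ran\sigma^\alpha(t,x)\qquad\text{for all }t<T,\ x\in\R^d,\ u\in U.
\]
\end{theorem}

\begin{proof}
Since $|Z_r|\le C(1+|X_r|)$ along the closed loop, $g$ satisfies \eqref{almost}. So Lemma \ref{L5} applies to $g$ whenever $\sigma^\alpha$ is locally H\"older.

(i) Inequality \eqref{lower} uses only (d). With Lemma \ref{L3}(i) and the upper semicontinuity of $f^{\max}$, it gives the first assertion. Lemma \ref{L4} gives ``$\le$'' in \eqref{dppall} for every $u(\cdot)\in\Uc[t,s]$. Under either additional hypothesis, $\partial g\,\sigma^\alpha$ is a single point. By Lemma \ref{L1}, the running cost of $\alpha$ is then $f^{\max}$, and $\alpha$ attains equality.

(ii) Under \eqref{S}, the function $F=f^{\min}=f^{\max}$ is continuous for $t<T$. By (i), (d) implies (a), so (a)--(d) are equivalent.

Fix $(t,x)$ with $t<T$ and $P\in\partial g(t,x)$. Let $V$ be the span of the ranges of $\sigma(t,x,u)$, $u\in U$. All elements of $\partial g(t,x)$ agree on $V$. Integrating the gradient of $g^\eta$ along a segment and using \eqref{moll}, we get
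\begin{equation}\label{strict}
g(s,x+\xi)-g(s,x)-P\xi=o(|\xi|)\qquad\text{as }(s,\xi)\to(t,0),\ \xi\in V .
\end{equation}
Thus $\nabla^\sigma g$ exists everywhere for $t<T$, and $\widehat Z$ exists for every control. The identity \eqref{dpp} over $\Uc[t,s]\cup\{\alpha\}$ is then \eqref{dppall}, which follows from (d) and implies (c).

Let $U$ be compact. Clearly \eqref{uniform} implies (a). For the converse let $s=t+\eps$. All estimates below are uniform in $u(\cdot)\in\Uc[t,s]$. The $L^p$ estimates for SDEs and BSDEs give
\begin{equation}\label{Lp}
\E\Big[\sup_r|X_r-x|^p+\sup_r|Y_r^s-g(s,x)|^p+\Big(\int_t^s|Z_r^s|^2\dd r\Big)^{p/2}\Big]\le C_p\eps^{p/2}.
\end{equation}
The variable $\xi=\int_t^s\sigma(t,x,u_r)\dd B_r$ takes values in $V$, and $\|X_s-x-\xi\|_2=o(\sqrt\eps)$. By \eqref{strict}, $\|g(s,X_s)-g(s,x)-P\xi\|_2=o(\sqrt\eps)$. As in Lemma \ref{L3}(i), it follows that
\[
\E\int_t^s|Z^s_r-P\sigma(t,x,u_r)|^2\dd r=o(\eps).
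\]
Consider the event on which $X$ and $Y^s$ stay within distance $1$ of $x$ and $g(t,x)$. On it, for each $\eta>0$, continuity and Assumption \ref{A2} bound $|f(r,X_r,Y_r^s,Z_r^s,u_r)-F(t,x,u_r)|$ by
\[
\eta+C_\eta\big(\eps+|X_r-x|+|Y^s_r-g(t,x)|+|Z^s_r-P\sigma(t,x,u_r)|^2\big).
\]
By \eqref{Lp} and H\"older's inequality, the complementary event contributes $o(\eps)$ to the expected time integral. Since $F$ is continuous, we conclude that
\[
\E\int_t^s|f(r,X_r,Y^s_r,Z^s_r,u_r)-F(r,X_r,u_r)|\,\dd r=o(\eps).
\]
Together with \eqref{dppall}, this proves \eqref{uniform}.

(iii) At each point, $\sigma(t,x,u)=\sigma^\alpha(t,x)K$ for some matrix $K$. By Lemma \ref{L5}, $\partial g(t,x)\sigma(t,x,u)=\{\zeta(t,x)K\}$.
\end{proof}

\section{Viscosity Solution}\label{sec:visc}

For a feedback $\alpha$, let $A(t,x)$ be the intersection, over all neighbourhoods $O$ of $(t,x)$, of the closures of $\alpha(O)$. This compact subset of $U$ contains $\alpha(t,x)$, and it reduces to that point where $\alpha$ is continuous. The map $A$ is locally bounded and has a closed graph. The following definition uses semicontinuous envelopes, as is usual for discontinuous equations \cite{CIL}. It includes the requirement of \cite{BKM} that the feedback attain the infimum.

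\begin{definition}\label{Dvisc}
A regular pair $(w_0,w)$ is a \emph{viscosity solution} of \eqref{ehjb} with feedback $\alpha$ if the following conditions hold.

(V1) Whenever $\Gamma$ touches $w_0$ from above at $(t,x)$, for every $u\in U$ there is $P\in\partial w(t,x)$ such that
\[
\D^u\Gamma(t,x)+f\big(t,x,w(t,x),P\sigma(t,x,u),u\big)\ge0 .
\]

(V2) Whenever $(p_0,p)\in\R\times\R^n$ and $\Gamma$ touches $p_0w_0+p\cdot w$ from above at $(t,x)$, there are $u\in A(t,x)$ and $P\in\partial w(t,x)$ such that
\[
\D^u\Gamma(t,x)+(p_0f+p\cdot h)\big(t,x,w(t,x),P\sigma(t,x,u),u\big)\ge0 .
\]
\end{definition}

Condition (V1) is the subsolution property for the first equation of \eqref{ehjb}, and (V2) with $(p_0,p)=(-1,0)$ gives its supersolution property. The choices $p_0=0$ describe the second equation. If $w\in C^{0,1}$ and $\alpha$ is continuous, the inequalities of \cite[Definition 2]{XY} follow.

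\begin{theorem}\label{T3}
Let the hypotheses of Theorem \ref{T1} hold. If $\alpha$ is an equilibrium, or an equilibrium in the mean, then $(v,g)$ is a viscosity solution of \eqref{ehjb} with feedback $\alpha$. Under \eqref{S}, $(v,g)$ is a viscosity solution if and only if $\alpha$ is an equilibrium.
\end{theorem}

\begin{proof}
Condition (V1) is statement (d). By Theorems \ref{T1} and \ref{T2}, it suffices to show that continuation values always satisfy (V2).

Let $\Gamma$ touch $W=p_0v+p\cdot g$ from above at $(t,x)$. Let $\Theta(r,y)$ be the maximum, over $u\in A(r,y)$ and $P\in\partial g(r,y)$, of the expression in (V2) at $(r,y)$. This function is upper semicontinuous with polynomial growth. Along the closed loop, $W(r,X_r)+\int_t^r(p_0f+p\cdot h)\,\dd\rho$ is a martingale, and $Z_r\in\partial g(r,X_r)\sigma^\alpha(r,X_r)$ by Lemma \ref{L1}. Hence \eqref{touch} gives
\[
0\le\E\int_t^{t+\eps}\Theta(r,X_r)\,\dd r+o(\eps).
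\]
Dividing by $\eps$ and letting $\eps\downarrow0$, we obtain $\Theta(t,x)\ge0$.
\end{proof}

\begin{theorem}\label{T4}
Let Assumptions \ref{A1} and \ref{A2} hold.

(i) Let $\alpha$ be a continuous feedback such that $\mu^\alpha,\sigma^\alpha$ are uniformly Lipschitz in $x$ and $\sigma^\alpha$ is locally H\"older on $[0,T)\times\R^d$. Then \eqref{ehjb} has at most one viscosity solution with feedback $\alpha$, and any such solution is a pair of continuation values of $\alpha$.

(ii) Let $U$ be compact, and let $\alpha$ be an equilibrium with continuation values $(v,g)$ satisfying \eqref{S}. Then $v$ is the only continuous viscosity solution with polynomial growth of
\[
\inf_{u\in U}\{\D^uW+F(t,x,u)\}=0,\qquad W(T,\cdot)=G .
\]
\end{theorem}

\begin{proof}
(i) Let $(w_0,w)$ be a viscosity solution, and let $X$ be the strong closed-loop solution. The proof of Lemma \ref{L4} applies to the uncontrolled coefficients $\mu^\alpha,\sigma^\alpha$. Thus (V2) gives, for $W=p_0w_0+p\cdot w$,
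\begin{equation}\label{pineq}
W(t,x)\le\E\Big[\int_t^s\ell_{p_0,p}(r,X_r)\,\dd r+W(s,X_s)\Big],
\end{equation}
where
\[
\ell_{p_0,p}(t,x)=\max_{P\in\partial w(t,x)}(p_0f+p\cdot h)\big(t,x,w(t,x),P\sigma^\alpha(t,x),\alpha(t,x)\big).
\]
Take $p_0=0$ and let $\pm p$ run through the coordinate vectors. Since $\ell_{0,p}$ has linear growth, $w$ satisfies \eqref{almost}. By Lemma \ref{L5}, $\partial w\,\sigma^\alpha=\{\zeta\}$. Hence $\ell_{p_0,p}$ is linear in $(p_0,p)$ for $t<T$, and \eqref{pineq} is an equality.

By the Markov property, $w(r,X_r)+\int_t^rh^\alpha(\rho,X_\rho,w,\zeta)\,\dd\rho$ is a square-integrable martingale. Its integrand with respect to $B$ is $\zeta(r,X_r)$, by Lemma \ref{L1}. So $(w,\zeta)(r,X_r)$ is the unique solution of the closed-loop BSDE, which determines $w$. The equality for $(p_0,p)=(1,0)$ then determines $w_0$ and gives the martingale property in Definition \ref{Dcont}.

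(ii) The function $v$ is a solution by Theorem \ref{T3}. Let $W,W'$ be two solutions, and let $\delta>0$. Choose $\chi$ as in Lemma \ref{L4}, with $\D^u\chi\le0$ for all $u\in U$. Then $W\le W'+\delta\chi$ for large $|x|$ and, by continuity, at all times $s$ close to $T$. The function $F$ is uniformly continuous on compact subsets of $[0,s]\times\R^d\times U$. By \cite[Theorem 8.2]{CIL}, the inequality holds on $[0,s]\times\R^d$. Let $s\uparrow T$ and $\delta\downarrow0$, and then exchange $W$ and $W'$.
\end{proof}

\begin{remark}
As in \cite{XY}, uniqueness is relative to a given feedback or a given $g$. We do not claim that different equilibria have the same cost.
\end{remark}

\section{Connections With Earlier Control Problems}\label{sec:conn}

\subsection{Relationship with Peng \cite{P93}}

Consider the cost $J(t,x;u(\cdot))+\gamma(Y_t)$, where $\gamma\in C^2(\R^n)$ has second derivatives of polynomial growth. Following the reduction in \cite[Section 4.1]{XY}, put
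\[
\tilde f=f+\partial_y\gamma\cdot h-\tfrac12\tr(z^\top\partial_{yy}\gamma\,z),\qquad\tilde G=G+\gamma\circ\Phi,\qquad\tilde v=v+\gamma\circ g .
\]

\begin{proposition}
Let the hypotheses of Theorem \ref{T1} hold. Then Theorems \ref{T1}--\ref{T4} apply to the cost $J+\gamma(Y_t)$, with $(\tilde f,\tilde G,\tilde v)$ in place of $(f,G,v)$.
\end{proposition}

\begin{proof}
The pair $(\tilde f,\tilde G)$ satisfies Assumption \ref{A2}. By It\^o's formula,
\[
\gamma(Y_r)+\int_t^r(\tilde f-f)\,\dd\rho
\]
is a martingale along the closed loop and along each deviation considered above. Hence $(\tilde v,g)$ is a pair of continuation values for the new data. Moreover, the quotient $\Delta_\eps$ for the new data is exactly the one for $J+\gamma(Y_t)$.
\end{proof}

\subsection{Comparison to Xu and Yang \cite{XY}}

Suppose that the optimal feedback $u^*$ in \cite{XY} is continuous with linear growth and satisfies their smoothness condition (Assumption 3 there). Then it has continuation values, it is an equilibrium, and $g\in C^{0,1}$ by Lemma 3 there. So \eqref{S} holds. Theorem \ref{T3} recovers their existence result and adds its converse, with ``equilibrium'' in place of ``optimal''.

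The DPP in \cite[Theorem 1]{XY} has a different form from \eqref{dpp}. There the backward state is recomputed on $[t,s]$ for each competing control. At $s=T$ that identity says that the feedback is optimal, so it cannot extend to equilibria that are not optimal. In \eqref{dpp} the function $g$ is kept fixed. For an optimal feedback with continuation values, both identities hold.

Example 1.1 of \cite{WYZ} illustrates the difference. Take $U=\R$, $\mu=\sigma=0$, $\Phi=G=0$, $h=-u$ and $f=y+u+u^2$. The unique optimal control from time $t$ is $u_r=(r-t-1)/2$, so no feedback is optimal from all initial times. The feedback $\alpha=-1/2$ has $g=(T-t)/2$ and minimizes $F=g+u+u^2$. It therefore satisfies \eqref{dpp}.

\section{Applications and Examples}\label{sec:ex}

\subsection{The one-sided implications are strict}

Let $d=m=n=1$, $U=\{0,1\}$, $\mu=h=G=0$, $\sigma=u$ and $f=u(z^2-c)$ with $c\in\R$. The feedback $\alpha=0$ has continuation values $v=0$ and $g=\Phi$. We have $\Delta_\eps(t,x,0)=0$ and
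\[
\Delta_\eps(t,x,1)=\eps^{-1}\,{\rm Var}\,\Phi(x+\sqrt\eps N)-c .
\]

\begin{example}\label{E1}
Let $\Phi(x)=|x|$. Then $\Delta_\eps(t,x,1)\to1-c$ for $x\ne0$, whereas $\Delta_\eps(t,0,1)=1-2/\pi-c$. So $\alpha$ is an equilibrium if and only if $c\le1-2/\pi$. On the other hand, $F(t,x,1)=1-c$ everywhere, so \eqref{dpp} holds if and only if $c\le1$. For $1-2/\pi<c\le1$, statement (c) holds and (a) fails. Thus (b) cannot be replaced by (a) in the equivalence of Theorem \ref{T1}.

Using $f^{\min}$ in (d) would not characterize equilibria either. Since $f^{\min}(t,0,1)=-c$, it would give the condition $c\le0$.
\end{example}

\begin{example}\label{E2}
Let $E\subset\R$ be a Borel set such that both $E$ and its complement have positive measure in every interval. Take $\Phi(x)=\int_0^x\mathbf 1_E$ and $c=1$. Then $\partial g=[0,1]$ everywhere, so $f^{\max}=0$ and (d) holds. However, $F(t,x,1)=\mathbf 1_E(x)-1$ for almost every $x$. The constant control $u=1$ therefore violates \eqref{dpp}. So (d) does not imply (c).
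\end{example}

In both examples the deviation creates noise in a direction where the feedback has none. Hence the range condition in Theorem \ref{T2}(iii) cannot be dropped.

\subsection{A constrained mean-variance model}

Let $X^1$ be wealth and $X^2$ a market price of risk that stays constant in time:
\[
\dd X^1_r=u_r(X^2_r\,\dd r+\dd B_r),\qquad\dd X^2_r=0,\qquad U=[0,1].
\]
The cost $-\E X^1_T+\frac12{\rm Var}\,X^1_T$ corresponds to $\Phi=x_1$, $h=0$, $G=-x_1$ and $f=z^2/2$. The feedback $\alpha=\min(\max(x_2,0),1)$ has continuation values
\[
g=x_1+(T-t)x_2\alpha,\qquad v=-x_1-(T-t)\big(x_2\alpha-\tfrac12\alpha^2\big).
\]
The function $g$ has a kink at $x_2=1$, but $\partial g\,\sigma(t,x,u)=\{u\}$, so \eqref{S} holds. If $\Gamma$ touches $v$ from above, then $\partial_t\Gamma=\partial_tv$, $\partial_{x_1}\Gamma=-1$ and $\partial_{x_1x_1}\Gamma\ge0$ at the contact point. Therefore
\[
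\D^u\Gamma+F\ge\big(\tfrac12u^2-ux_2\big)-\big(\tfrac12\alpha^2-\alpha x_2\big)\ge0 .
\]
By Theorem \ref{T2}, $\alpha$ is an equilibrium, even in the sense of \eqref{uniform}, and the DPP holds over all adapted controls.

This feedback is not optimal. For $0<x_2<1$ and small $\kappa>0$, the control $u_r=x_2-\kappa\,{\rm sign}(B_r-B_t)$ is admissible. It changes the cost by
\[
-\kappa x_2^2\int_t^T\E|B_r-B_t|\,\dd r+O(\kappa^2)<0 .
\]
Thus $\alpha$ satisfies neither of the two hypotheses of \cite{XY}, although the theorems above apply to it.

\section{Conclusion}\label{sec:concl}

For feedbacks with continuous continuation values and a Lipschitz backward value function, the extended DPP \eqref{dpp} is equivalent to equilibrium in the mean. It holds for every equilibrium, without optimality, differentiability or ellipticity. Under \eqref{S}, it is also equivalent to the pointwise equilibrium property and to the extended HJB equation in the viscosity sense.

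We have not settled whether equilibria exist in this class, nor what replaces \eqref{dpp} when $g$ is not Lipschitz. Without \eqref{S}, we also do not know whether \eqref{dpp} extends from step controls to all adapted controls. Theorem \ref{T2}(i) gives such an extension only for the larger running cost $f^{\max}$.

\end{document}
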